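# A Short Convergence Proof for Relaxed Customized Proximal Point Algorithms by a Shift of the Multiplier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma showed that four algorithms for linearly constrained convex minimization can be relaxed in the dual variable alone, with any factor $\gamma\in(0,2)$. They are the primal-dual hybrid gradient method, the customized proximal point algorithm, the linearized augmented Lagrangian method and the proximal ADMM. We give a simpler proof of his convergence theorem and of both his $\mathcal O(1/t)$ rates, assuming that a saddle point exists and that the subproblems are solvable. Adding a multiple of the constraint residual to the multiplier preserves the primal-dual gap. This symmetry identifies the first three methods with each other and with a special case of the fourth. One computation then reduces all of Ma's matrix tests to $|1-\gamma|<1$, and one Euclidean identity, used twice, gives the estimates. The proof also covers the general prediction-correction framework in which the theorem was stated. For convergence of the iterates, the intermediate variables, if there are any, must have a bounded subsequence. The original proof uses this tacitly, and we show that it cannot be omitted. For the ADMM iterates we also require the quadratic part of the second subproblem to be positive definite, which is weaker than the definiteness used in the original proof.

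**Keywords.** Convex minimization, Proximal point algorithm, Relaxation, Variational inequality, Convergence rate.

## 1 Introduction

We study the convex program

$$\min\{\theta(x)\mid Ax=b,\ x\in\mathcal X\} \tag{1.1}$$

and its separable version

$$\min\{\theta_1(x)+\theta_2(y)\mid Ax+By=b,\ x\in\mathcal X,\ y\in\mathcal Y\}. \tag{1.2}$$

Here $b\in\Re^m$, the functions are real-valued and convex on Euclidean spaces, and $\mathcal X,\mathcal Y$ are closed convex sets.

Both problems lead to the same variational inequality (VI). For (1.1), put $u=x$, $K=A$ and $\Omega=\mathcal X\times\Re^m$. For (1.2), put $u=(x,y)$, $K=(A,B)$, $\theta(u)=\theta_1(x)+\theta_2(y)$ and $\Omega=\mathcal X\times\mathcal Y\times\Re^m$. Write $w=(u,\lambda)$ and $\rho(u)=Ku-b$. The primal-dual gap is

$$\Phi(w',w)=\theta(u')-\theta(u)+(\lambda')^T\rho(u)-\lambda^T\rho(u'). \tag{1.3}$$

It is continuous, convex in $w'$, and antisymmetric. The saddle points of the Lagrangian are the solutions of

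$$w^*\in\Omega,\qquad \Phi(w^*,w)\le 0\quad\forall w\in\Omega. \tag{1.4}$$

In the customary notation $F(w)=(-K^T\lambda,\rho(u))$, we have

$$\Phi(w',w)=\theta(u')-\theta(u)+(w'-w)^TF(w)=\theta(u')-\theta(u)+(w'-w)^TF(w').$$

We assume throughout that the solution set $\Omega^*$ of (1.4) is nonempty and that the subproblems of the algorithms have solutions.

The primal-dual hybrid gradient method (PDHG) [3], the customized proximal point algorithm (C-PPA) [9] and the linearized augmented Lagrangian method (L-ALM) [16] solve (1.1). The alternating direction method of multipliers (ADMM) solves (1.2). Ma [11] relaxed each of them by correcting only the multiplier. His analysis uses the following framework of He and Yuan (see [8]). In it, $v$ is a fixed subvector of $w$, called the essential variable. The other components of $w$ are called intermediate, and $\mathcal V^*$ is the set of essential parts of the points of $\Omega^*$.

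> **Prediction-correction framework.** From $v^k$, obtain $\tilde w^k\in\Omega$ and $v^{k+1}$ such that
> $$\Phi(\tilde w^k,w)\le(\tilde v^k-v)^TQ(v^k-\tilde v^k)\quad\forall w\in\Omega,\qquad v^{k+1}=v^k-M(v^k-\tilde v^k). \tag{1.5}$$
> The matrix $M$ is nonsingular, and
> $$H=QM^{-1}\quad\text{and}\quad G=Q^T+Q-M^THM\quad\text{are symmetric positive definite.} \tag{1.6}$$

The main result of [11], consisting of its Theorems 4.3, 5.5 and 5.7, makes three assertions about this framework and about the four relaxed methods.

1. The sequence $\{v^k\}$ converges to a point of $\mathcal V^*$.
2. There is a constant $C$ with $\|v^t-v^{t+1}\|_H^2\le \frac{C}{t+1}\|v^0-v^*\|_H^2$ for all $t\ge0$ and $v^*\in\mathcal V^*$.
3. The average $\tilde w_t$ of $\tilde w^0,\dots,\tilde w^t$ satisfies $\Phi(\tilde w_t,w)\le\frac{1}{2(t+1)}\|v^0-v\|_H^2$ for all $w\in\Omega$.

The proof of the first assertion in [11] passes to a limit of the whole vector $\tilde w^k$ along a subsequence. It therefore uses the following condition.

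> **(B)** The intermediate components of $\tilde w^k$, if there are any, are bounded along some subsequence.

This condition is vacuous for PDHG, C-PPA and L-ALM. Without it the first assertion can fail (Remark 4.5). The two rates do not need it.

In [11], the matrices $Q$, $M^{-1}$, $H$ and $G$ are worked out for each of the four methods, and eight matrices are tested for definiteness. The contraction inequality and the monotonicity of the steps are then obtained by separate calculations. The shortest treatment of (1.5)–(1.6) known to us is Xue's [15, Section 2.2]. It derives convergence and the non-ergodic rate from three estimates, an auxiliary cocoercivity lemma and Opial's lemma. It still requires $H$ and $G$ to be computed and tested for each algorithm. Lu and Yang [10] give a short common proof of the ergodic rate for the unrelaxed proximal point method, PDHG and ADMM.

Our proof dispenses with the case-by-case work. The substitution $\lambda\mapsto\lambda+a\rho(u)$ leaves $\Phi$ unchanged, and it reduces the four methods to one. For that method, a shifted multiplier makes both the metric and the correction block diagonal, so no block matrix has to be inverted or tested. The contraction inequality and the monotonicity of the steps are then two instances of one identity. We use no result from the literature beyond the first-order optimality condition for convex minimization.

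Several ingredients are known. The normal form in Section 2 is a linear case of the relative-error condition of Solodov and Svaiter [14], and Lemma 4.1 is the basic identity of their method. Adona, Gonçalves and Melo [1] applied that method to a generalized ADMM, with a nondiagonal metric and an auxiliary error sequence. Without a proximal term, our shifted ADMM multiplier is, up to sign and translation, the Douglas–Rachford variable of Eckstein and Bertsekas [5]. Factoring a semidefinite metric is the reduction used by Bredies, Chenchene, Lorenz and Naldi [2]. Relations between unrelaxed PDHG and linearized multiplier methods appear in [3, 6] (see also [13]), and a parametric family containing C-PPA and L-ALM appears in [12]. Deriving a non-ergodic rate from monotone steps follows He and Yuan [7]. Our contribution is to carry the dual relaxation and the gap through the change of multiplier, so that one computation gives the whole theorem of [11] with its original norms and averages.

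Section 2 introduces the normal form and identifies the three methods for (1.1). Section 3 contains the one computation that is needed. Sections 4 and 5 prove convergence and the rates, and Section 6 concludes.

## 2 Relaxed customized PPA

### 2.1 A normal form

Consider sequences $\{v^k\}$ and $\{\tilde w^k\}\subset\Omega$. Given an affine map $z(\cdot)$ into a Euclidean space, we write $z=z(v)$, $z^k=z(v^k)$ and $\tilde z^k=z(\tilde v^k)$.

> **Normal form.** There are an affine map $z(\cdot)$ and a matrix $N$ with spectral norm $\sigma=\|N\|<1$ such that, for all $k\ge0$,
> $$\Phi(\tilde w^k,w)\le(\tilde z^k-z)^T(z^k-z^{k+1})\quad\forall w\in\Omega, \tag{2.1a}$$
> $$z^{k+1}-\tilde z^k=N(z^k-\tilde z^k). \tag{2.1b}$$

The linear part $Z$ of $z(\cdot)$ need not be injective. A normal form defines two seminorms by

$$\|d\|_H^2=\|Zd\|^2,\qquad \|d\|_G^2=\|Zd\|^2-\|NZd\|^2. \tag{2.2}$$

**Lemma 2.1.** *Every scheme satisfying (1.5)–(1.6) has a normal form for which (2.2) gives the matrices in (1.6).*

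*Proof.* Take $z=H^{1/2}v$ and $N=H^{1/2}(I-M)H^{-1/2}$. Since $Q=HM$, (1.5) becomes (2.1). Moreover,

$$G=H-(I-M)^TH(I-M)=H^{1/2}(I-N^TN)H^{1/2}.$$

This gives (2.2), and $G\succ0$ gives $\|N\|<1$. □

### 2.2 Relaxed C-PPA, L-ALM and PDHG

Let $\beta>0$, $r>\beta\|A^TA\|$ and $\gamma\in(0,2)$, and write $\rho^k=Ax^k-b$.

> **Relaxed methods for (1.1).**
> $$\begin{aligned}
> x^{k+1}&=\arg\min\Big\{\theta(x)-\big(\lambda^k-(2-\kappa)\beta\rho^k\big)^TAx+\tfrac r2\|x-x^k\|^2\ \Big|\ x\in\mathcal X\Big\},\\
> \tilde\lambda^k&=\lambda^k-\beta\rho^k-\kappa\beta(\rho^{k+1}-\rho^k),\\
> \lambda^{k+1}&=\tilde\lambda^k-(\gamma-1)\beta\rho^{k+1}.
> \end{aligned} \tag{2.3}$$

Here $v=w$ and $\tilde w^k=(x^{k+1},\tilde\lambda^k)$. With $s=1/\beta$, the values $\kappa=0,1,2$ give the relaxed C-PPA, L-ALM and PDHG of [11, (2.14), (2.24), (2.8)], respectively, together with their predictors.

**Lemma 2.2.** *The map $S(x,\lambda)=(x,\lambda+\kappa\beta(Ax-b))$ is an affine bijection that preserves $\Omega$ and satisfies $\Phi(Sw',Sw)=\Phi(w',w)$. It takes the iterates and predictors of (2.3) to iterates and predictors of (2.3) with $\kappa=0$.*

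*Proof.* The inverse of $S$ is obtained by changing the sign of $\kappa$. Applying $S$ to both arguments of (1.3) adds $\kappa\beta\rho(x')^T\rho(x)-\kappa\beta\rho(x)^T\rho(x')=0$.

The new multipliers are $\eta^k=\lambda^k+\kappa\beta\rho^k$ and $\tilde\eta^k=\tilde\lambda^k+\kappa\beta\rho^{k+1}$. In terms of them, the vector in the $x$-subproblem is $\eta^k-2\beta\rho^k$. The other two lines read $\tilde\eta^k=\eta^k-\beta\rho^k$ and $\eta^{k+1}=\tilde\eta^k-(\gamma-1)\beta\rho^{k+1}$. □

*Remark 2.3.* This equivalence can be seen in the matrix completion experiments of [11]. With $\gamma=1$ and zero initial data, the first PDHG step gives $x^1=0$ and $\lambda^1+\beta\rho^1=0$. Hence PDHG reproduces the primal iterates of L-ALM one step late. Tables 1 and 3 of [11] report $179,91,104$ and $178,90,103$ iterations for these two methods, with identical errors.

## 3 Relaxed ADMM for the separable problem

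Let $\beta>0$ and $\gamma\in(0,2)$, and let $D$ be symmetric positive semidefinite.

> **Relaxed ADMM for (1.2).**
> $$\begin{aligned}
> x^{k+1}&\in\arg\min\big\{\theta_1(x)-(\lambda^k)^TAx+\tfrac\beta2\|Ax+By^k-b\|^2\ \big|\ x\in\mathcal X\big\},\\
> \tilde\lambda^k&=\lambda^k-\beta(Ax^{k+1}+By^k-b),\\
> y^{k+1}&\in\arg\min\big\{\theta_2(y)-(\tilde\lambda^k)^TBy+\tfrac\beta2\|Ax^{k+1}+By-b\|^2+\tfrac12\|y-y^k\|_D^2\ \big|\ y\in\mathcal Y\big\},\\
> \lambda^{k+1}&=\tilde\lambda^k-(\gamma-1)\beta(Ax^{k+1}+By^{k+1}-b).
> \end{aligned} \tag{3.1}$$

This is [11, (3.11)], with $D$ scaled as in the analysis there. We have $v=(y,\lambda)$ and $\tilde w^k=(\tilde x^k,\tilde y^k,\tilde\lambda^k)=(x^{k+1},y^{k+1},\tilde\lambda^k)$.

**Lemma 3.1.** *The scheme (3.1) has the normal form (2.1) with*

$$\mu=\lambda-\beta(By-b),\qquad z=\Big(D^{1/2}y,\ \frac{\mu}{\sqrt{\gamma\beta}}\Big),\qquad N=\operatorname{diag}\big(0,(1-\gamma)I_m\big). \tag{3.2}$$

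*Proof.* Clearly $\|N\|=|1-\gamma|<1$. Put $\tilde\rho^k=\rho(\tilde u^k)$. The two multiplier updates say that

$$\tilde\mu^k=\mu^k-\beta\tilde\rho^k,\qquad \mu^{k+1}=\mu^k-\gamma\beta\tilde\rho^k. \tag{3.3}$$

Together with $y^{k+1}=\tilde y^k$, this gives (2.1b).

For $w\in\Omega$, the optimality conditions of the two subproblems give

$$\theta_1(\tilde x^k)-\theta_1(x)\le(\tilde\lambda^k)^TA(\tilde x^k-x), \tag{3.4}$$

$$\theta_2(\tilde y^k)-\theta_2(y)\le(\tilde\lambda^k-\beta\tilde\rho^k)^TB(\tilde y^k-y)+(\tilde y^k-y)^TD(y^k-y^{k+1}).$$

Add them, and use $A(\tilde x^k-x)+B(\tilde y^k-y)=\tilde\rho^k-\rho(u)$ and (1.3). The result is

$$\Phi(\tilde w^k,w)\le(\tilde\mu^k-\mu)^T\tilde\rho^k+(\tilde y^k-y)^TD(y^k-y^{k+1}).$$

Since $\tilde\rho^k=(\mu^k-\mu^{k+1})/(\gamma\beta)$, this is (2.1a). □

**Corollary 3.2.** *The scheme (2.3) has a normal form. Its $z$ and $N$ are given by (3.2) with $y=x$, $D=rI-\beta A^TA$ and $\mu=\lambda+(\kappa-1)\beta(Ax-b)$. The map $z(\cdot)$ is injective.*

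*Proof.* Delete the first block in (3.1), and rename $(y,B,\theta_2,\mathcal Y)$ as $(x,A,\theta,\mathcal X)$. Up to a constant,

$$\tfrac\beta2\|Ax-b\|^2+\tfrac12\|x-x^k\|_D^2=\beta(\rho^k)^TAx+\tfrac r2\|x-x^k\|^2.$$

So the resulting scheme is (2.3) with $\kappa=0$, and Lemma 3.1 applies to it. For other $\kappa$, compose $z(\cdot)$ with the map $S$ of Lemma 2.2. Injectivity follows from $D\succ0$. □

*Remark 3.3.* For the ADMM, the seminorms (2.2) are

$$\|(y,\lambda)\|_H^2=\|y\|_D^2+\frac{1}{\gamma\beta}\|\lambda-\beta By\|^2,\qquad \|(y,\lambda)\|_G^2=\|y\|_D^2+\frac{2-\gamma}{\beta}\|\lambda-\beta By\|^2. \tag{3.5}$$

For (2.3), replace $y$ by $x$ and $\lambda-\beta By$ by $\lambda+(\kappa-1)\beta Ax$. These are the quadratic forms of the eight matrices computed in [11, Sections 2 and 3]. The estimates below are therefore in the same norms as those of [11].

## 4 Global convergence

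The general framework and all four methods are now in normal form. Their analysis rests on the following identity. Put $c=(1-\sigma)/(1+\sigma)>0$.

**Lemma 4.1.** *If $p^+-\tilde p=N(p-\tilde p)$, then*

$$\|p\|^2-\|p^+\|^2-2\tilde p^T(p-p^+)=\|p-\tilde p\|^2-\|N(p-\tilde p)\|^2\ge c\,\|p-p^+\|^2. \tag{4.1}$$

*Proof.* The left side is the expansion of $\|p-\tilde p\|^2-\|p^+-\tilde p\|^2$. The middle expression is at least $(1-\sigma^2)\|p-\tilde p\|^2$, and $\|p-p^+\|\le(1+\sigma)\|p-\tilde p\|$. □

**Theorem 4.2.** *For a scheme in normal form,*

$$2\Phi(\tilde w^k,w)+\|v^k-\tilde v^k\|_G^2\le\|v^k-v\|_H^2-\|v^{k+1}-v\|_H^2\quad\forall w\in\Omega, \tag{4.2}$$

*and $\|v^k-\tilde v^k\|_G^2\ge c\|v^k-v^{k+1}\|_H^2$. In particular,*

$$\|v^{k+1}-v^*\|_H^2\le\|v^k-v^*\|_H^2-\|v^k-\tilde v^k\|_G^2\quad\forall v^*\in\mathcal V^*. \tag{4.3}$$

*Proof.* Apply Lemma 4.1 to $(p,\tilde p,p^+)=(z^k-z,\ \tilde z^k-z,\ z^{k+1}-z)$ and use (2.1a). For (4.3), note that $\Phi(\tilde w^k,w^*)=-\Phi(w^*,\tilde w^k)\ge0$. □

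**Theorem 4.3.** *Consider a scheme in normal form.*

(i) *Every cluster point $w^\infty$ of $\{\tilde w^k\}$ lies in $\Omega^*$ and satisfies $\|v^k-v^\infty\|_H\to0$.*

(ii) *If $H\succ0$ and* (B) *holds, then $\{v^k\}$ converges to a point of $\mathcal V^*$. In particular, the iterates of (2.3) converge to a saddle point.*

*Proof.* By (4.3), $\{z^k\}$ is bounded and $(1-\sigma^2)\sum_k\|z^k-\tilde z^k\|^2<\infty$. Hence $z^k-\tilde z^k\to0$, the sequence $\{\tilde z^k\}$ is bounded, and $z^k-z^{k+1}=(I-N)(z^k-\tilde z^k)\to0$.

(i) For fixed $w$, the right side of (2.1a) tends to zero. Passing to the limit along a subsequence gives $\Phi(w^\infty,w)\le0$. As $\Omega$ is closed, $w^\infty\in\Omega^*$. Now $\|z^k-z(v^\infty)\|$ is nonincreasing by (4.3) and tends to zero along the subsequence, so it tends to zero.

(ii) Since $H\succ0$, the sequence $\{\tilde v^k\}$ is bounded. By (B), $\{\tilde w^k\}$ has a cluster point, and (i) applies. □

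This proves the first assertion under the definiteness hypothesis of [11]. For the ADMM, (3.5) shows that this hypothesis means $D\succ0$. The description of the method in [11] also allows singular $D$, such as $D=0$, and a short supplement covers that case.

**Corollary 4.4.** *In (3.1), suppose that $D+\beta B^TB\succ0$. If* (B) *holds, then $(y^k,\lambda^k)$ converges to a point of $\mathcal V^*$. Condition* (B) *holds whenever $\mathcal X$ is bounded or $A$ has full column rank.*

*Proof.* Let $w^*\in\Omega^*$. Add (3.4) at $x=x^*$ to (1.4) at $w=(\tilde x^k,y^*,\lambda^*)$. This gives $(\tilde\lambda^k-\lambda^*)^TA(\tilde x^k-x^*)\ge0$. We have $\mu^k=\tilde\lambda^k+\beta A\tilde x^k$, and $\mu^*=\lambda^*+\beta Ax^*$ because $\rho(u^*)=0$. Therefore

$$\|\tilde\lambda^k-\lambda^*\|^2+\beta^2\|A(\tilde x^k-x^*)\|^2\le\|\mu^k-\mu^*\|^2. \tag{4.4}$$

So $\{\tilde\lambda^k\}$ and $\{A\tilde x^k\}$ are bounded, which proves the claim about (B).

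The affine map $v\mapsto(z(v),\lambda)$ is injective because $D+\beta B^TB\succ0$. Thus $\{\tilde v^k\}$ is bounded, and (B) provides a cluster point $w^\infty$. By Theorem 4.3 and its proof, $w^\infty\in\Omega^*$ and both $z^k$ and $\tilde z^k$ tend to $z(v^\infty)$. Taking $w^*=w^\infty$ in (4.4) gives $\tilde\lambda^k\to\lambda^\infty$, and hence $\tilde v^k\to v^\infty$. Finally, $v^{k+1}-\tilde v^k=(0,\mu^{k+1}-\tilde\mu^k)\to0$. □

*Remark 4.5.* Neither hypothesis can be dropped. If $B=0$, $D=0$ and $\theta_2=0$, then $y^k$ is an arbitrary point of $\mathcal Y$.

For (B), take $\theta_1=\theta_2=0$, the constraint $x_1-y=0$, and

$$\mathcal X=\{x\in\Re^2\mid x_1>0,\ x_1x_2\ge1\},\qquad\mathcal Y=\Re,\qquad\beta=D=1,\qquad\gamma=\tfrac12.$$

Then $H,G\succ0$ and $\mathcal V^*=\{(y,0)\mid y>0\}$. Starting from $(y^0,\lambda^0)=(-2,3)$, all subproblems are solvable, and induction gives

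$$x_1^{k+1}=4^{-k},\qquad\tilde\lambda^k=0,\qquad(y^k,\lambda^k)=4^{-k}(-2,3).$$

The limit $(0,0)$ is not in $\mathcal V^*$. The related need to assume solvable subproblems is discussed in [4].

## 5 Convergence rate

This section requires neither (B) nor $H\succ0$.

### 5.1 The non-ergodic rate

**Theorem 5.1.** *For a scheme in normal form, $\|v^k-v^{k+1}\|_H$ is nonincreasing, and*

$$\|v^t-v^{t+1}\|_H^2\le\frac{C}{t+1}\|v^0-v^*\|_H^2\qquad\forall t\ge0,\ v^*\in\mathcal V^*, \tag{5.1}$$

*with $C=(1+\sigma)/(1-\sigma)$. For (2.3) and (3.1) one may take $C=\max\{1,\gamma/(2-\gamma)\}$.*

*Proof.* Put

$$(p,\tilde p,p^+)=(z^k-z^{k+1},\ \tilde z^k-\tilde z^{k+1},\ z^{k+1}-z^{k+2}).$$

Subtracting (2.1b) at step $k+1$ from (2.1b) at step $k$ gives $p^+-\tilde p=N(p-\tilde p)$. By antisymmetry and (2.1a) at the same two steps,

$$0=\Phi(\tilde w^k,\tilde w^{k+1})+\Phi(\tilde w^{k+1},\tilde w^k)\le\tilde p^T(p-p^+).$$

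Lemma 4.1 now gives $\|p^+\|\le\|p\|$, which is the monotonicity. Together with Theorem 4.2, it yields

$$c(t+1)\|v^t-v^{t+1}\|_H^2\le\sum_{k=0}^t\|v^k-\tilde v^k\|_G^2\le\|v^0-v^*\|_H^2.$$

For the four methods (reading $x$ for $y$ in the case of (2.3)), equations (3.3) and (3.5) give

$$\|v^k-\tilde v^k\|_G^2=\|y^k-y^{k+1}\|_D^2+(2-\gamma)\beta\|\tilde\rho^k\|^2,$$

$$\|v^k-v^{k+1}\|_H^2=\|y^k-y^{k+1}\|_D^2+\gamma\beta\|\tilde\rho^k\|^2.$$

So $c$ may be replaced by $\min\{1,(2-\gamma)/\gamma\}$. □

### 5.2 The ergodic rate

**Theorem 5.2.** *For a scheme in normal form and $t\ge0$, the average $\tilde w_t=\frac1{t+1}\sum_{k=0}^t\tilde w^k$ lies in $\Omega$ and satisfies*

$$\theta(\tilde u_t)-\theta(u)+(\tilde w_t-w)^TF(w)\le\frac{1}{2(t+1)}\|v^0-v\|_H^2\qquad\forall w\in\Omega. \tag{5.2}$$

*Proof.* The set $\Omega$ is convex, and the left side of (5.2) is $\Phi(\tilde w_t,w)$. By convexity of $\Phi(\cdot,w)$ and summation of (4.2),

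$$2(t+1)\Phi(\tilde w_t,w)\le2\sum_{k=0}^t\Phi(\tilde w^k,w)\le\|v^0-v\|_H^2.\qquad\square$$

## 6 Conclusions

For problem (1.1), the relaxed PDHG, C-PPA and L-ALM are one iteration written with three different multipliers. That iteration is the relaxed proximal ADMM with its first block removed. After the shift (3.2), the correction multiplies the dual displacement from the predictor by $1-\gamma$, which explains the range $0<\gamma<2$. Lemma 4.1 gives the contraction inequality and the ergodic rate when an iteration is compared with a fixed test point. It gives the monotonicity needed for the non-ergodic rate when an iteration is compared with the next one.

The identification of the methods relies on the multiplier ranging over all of $\Re^m$. We make no claim about it for inequality constraints or for general saddle-point problems.
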